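\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Maximum or sum? Sharp settling-time bounds for fixed-time leader-follower observers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed fixed-time observers are assembled from scalar systems whose worst-case settling times $\gamma_i$ are known exactly. This paper determines what these numbers imply for the network. We study the observer of Trujillo et al.\ on a fixed leader-rooted digraph with grounded Laplacian $M$. Each of the $N$ followers may use its own increasing nonlinearity, and a sign term compensates for the bounded input of the leader. If the follower graph is strongly connected, the worst-case settling time of one observer stage lies between the spectral radius and the trace of $M^{-1}\diag(\gamma_i)$. Both bounds are sharp on every such graph, even when the nonlinearities are rescaled copies of a single function. For the position-velocity observer, the sharp bounds are the larger of the two spectral radii and the sum of the two traces. On general rooted digraphs, the traces are replaced by sums along chains of followers. For identical nonlinearities on weighted undirected graphs, the factor $N$ in the known estimate is reduced to order $\ln N$, with the optimal leading constant. For a common nonlinearity with agent-dependent gains on such graphs, we also find the least total velocity gain that meets a deadline.
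\end{abstract}

\section{Introduction}
In leader-follower consensus, a group of agents must track a leader that only some of them can measure. A usual solution gives each follower a distributed observer of the leader state, followed by a local tracking controller. When the task has a deadline, the observer is made fixed-time stable \cite{Polyakov}, and its gains are computed from an Upper Bound of the Settling Time (\textit{UBST}). Any excess in this bound is paid for with larger gains.

For a single agent no excess is needed. The least \textit{UBST} $\gamma$ of the scalar system $\dot x=-(\alpha|x|^p+\beta|x|^q)^k\sign(x)$ was found in \cite{Enhancing}. For networks, estimates have been derived from Lyapunov inequalities, both for leaderless consensus \cite{Parsegov,Robust} and for leader observers \cite{ZuoTian,ZuoHan,Cao}. The work closest to this paper is that of Trujillo et al.\ \cite{Trujillo}. Their observer has a velocity stage and a position stage, each containing one copy of the scalar system per follower. On an undirected graph with $N$ followers, they bound the settling time of a stage by
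\begin{equation}\label{eq:old}
\frac{N\gamma}{\kappa\lambda},
\end{equation}
where $\kappa$ is the smallest gain and $\lambda$ is the smallest eigenvalue of the grounded Laplacian $M$. They then add the bounds of the two stages. The leaderless counterpart of \eqref{eq:old} is \cite[Theorem 5]{Robust}.

These estimates are regarded as conservative, which has motivated redesigns with time-varying gains or modulating functions \cite{Trujillo,Multi}. For prescribed-time controllers, conditions that exclude early convergence are given in \cite{Kuang}. Interconnections of fixed-time systems have also been studied with composite Lyapunov functions \cite{Tang}. None of these results identifies the part of \eqref{eq:old} that belongs to the dynamics and the part that belongs to the proof.

We therefore ask the following question. \emph{If only the graph and the scalar settling time $\gamma_i$ of each agent are known, how small and how large can the worst-case settling time of the observer be?} We answer it for all fixed leader-rooted digraphs and all continuous, strictly increasing nonlinearities. With $\Gamma=\diag(\gamma_i)$, the contributions are as follows.
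\begin{itemize}
\item For a strongly connected follower graph, the infimum for one stage is the spectral radius of $M^{-1}\Gamma$ and the supremum is its trace. They are the largest eigenvalue and the sum of the eigenvalues of the same matrix. For other rooted digraphs, the trace is restricted to the heaviest chain of followers (Theorem~\ref{th:stage}).
\item The same alternative between maximum and sum governs the cascade of the two stages (Theorem~\ref{th:observer}).
\item For identical nonlinearities on undirected graphs, the factor $N$ in \eqref{eq:old} can be replaced by $\frac14(1+\sqrt{1+\ln N})^2$. We also determine the asymptotically best replacement over weighted graphs (Theorem~\ref{th:common}).
\item For a common nonlinearity, and a sign term equal to the bound on the leader input, explicit gains make a given deadline the least \textit{UBST} of the whole observer. On undirected graphs, their velocity part has the least possible sum (Theorem~\ref{th:gains}).
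\end{itemize}
To our knowledge, neither lower bounds nor optimal upper bounds were available for the worst-case settling time of this observer on a general graph.

Several tools come from other fields. Comparison with sub- and supersolutions is standard for monotone systems \cite{Smith} and for nonlinear diffusion, of which the observer is a discrete instance. Extinction times of fast diffusion are estimated, in terms of the initial datum, in \cite{BGV} for domains and in \cite{BHSW} for graphs. Our spectral lower bound uses an inequality of Friedland and Karlin \cite{FK} and of Donsker and Varadhan \cite{DV}. The vector $M^{-1}\one$ is a familiar source of Lyapunov weights \cite{ZhangLewis}. Our estimate of its largest entry is a graph analogue of the torsion-function bounds in \cite{BC,Vogt}.

Section~\ref{sec:pre} collects the notation, and Section~\ref{sec:problem} describes the observer. Agent-dependent nonlinearities are treated in Section~\ref{sec:main} and a common nonlinearity in Section~\ref{sec:common}. Examples and conclusions follow in Sections~\ref{sec:examples} and~\ref{sec:conclusions}. Two matrix inequalities are proved in the Appendix.

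\section{Preliminaries}\label{sec:pre}
Inequalities and absolute values of vectors are taken entrywise. The spectral radius is denoted by $\varrho(\cdot)$, and $A_S$ is the principal submatrix of $A$ indexed by $S$.

\subsection{Graph theory}
Follower $i\in\{1,\dots,N\}$ receives data from follower $j\ne i$ with a constant weight $a_{ij}\ge0$, and from the leader with a constant weight $b_i\ge0$. The grounded Laplacian is defined by
\[
(Mz)_i=\sum_{j\neq i}a_{ij}(z_i-z_j)+b_iz_i .
\]
Its off-diagonal entries are nonpositive and $M\one\ge0$. The graph is \emph{undirected} if $a_{ij}=a_{ji}$. It is always assumed to be \emph{rooted}, meaning that a directed path leads from the leader to each follower.

\begin{definition}
We write $j\preceq i$ if $j=i$ or if a directed path of followers carries data from $j$ to $i$. A \emph{chain} is a nonempty sequence of distinct followers $i_1\preceq\dots\preceq i_m$. A \emph{component} is a strongly connected component of the follower graph.
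\end{definition}

\begin{lemma}[see \cite{BP,Norris}]\label{lem:green}
One has $e^{-tM}\ge0$ and $0<e^{-tM}\one\le\one$ for $t\geq0$. The inverse $G=M^{-1}=\int_0^\infty e^{-tM}dt$ exists and satisfies $0\le G_{ij}\le G_{jj}$. Moreover, $G_{ij}>0$ if and only if $j\preceq i$, and $G_S=(M_S)^{-1}$ for every component $S$.
\end{lemma}

These facts follow by considering the random walk that jumps from $i$ to $j$ at rate $a_{ij}$ and is absorbed by the leader at rate $b_i$. The entry $G_{ij}$ is the mean time that the walk started at $i$ spends at $j$. We denote the $j$-th column of $G$ by $g_j$ and set
\[
h=G\one,\qquad H=\max_i h_i,\qquad \lambda=1/\varrho(G).
\]
Thus $h_i>0$ is the mean time to reach the leader from $i$. For undirected graphs, $\lambda=\lambda_{\min}(M)$.

\subsection{On scalar fixed-time systems}
The \emph{settling time} of a solution is the first time after which it stays at zero. A system with a Lyapunov stable origin is \emph{fixed-time stable} if the supremum of the settling times, over all solutions and admissible inputs, is finite. This supremum is the \emph{least UBST}.

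\begin{definition}
$\F$ is the set of continuous, strictly increasing functions $f:[0,\infty)\to[0,\infty)$ such that
\[
\gamma(f)=\int_0^\infty\frac{ds}{f(s)}<\infty .
\]
The case $f(0)>0$ is allowed. We also set $\theta(f)=\sup_{s>0}s/f(s)$, so that $\theta(f)\le\gamma(f)$.
\end{definition}

The solution of $\dot r=-f(r)$, $r(0)=R>0$, reaches zero at time $\int_0^Rds/f(s)$, and we always extend it by zero. Hence $\gamma(f)$ is the least \textit{UBST} of $\dot x=-f(|x|)\sign(x)$. The function used in \cite{Enhancing,Trujillo} is
\begin{equation}\label{eq:power}
\phi(s)=(\alpha s^p+\beta s^q)^k,\qquad \alpha,\beta,p,q,k>0,\quad kp<1<kq .
\end{equation}
With $m_p=\frac{1-kp}{q-p}$, $m_q=\frac{kq-1}{q-p}$ and Euler's Beta function $B$, one has
\[
\gamma(\phi)=\frac{B(m_p,m_q)}{(q-p)\,\alpha^{m_q}\beta^{m_p}},\qquad
\theta(\phi)=\frac{m_p^{m_p}m_q^{m_q}}{k^k\,\alpha^{m_q}\beta^{m_p}} .
\]
The first formula is from \cite{Enhancing}. The second is the value of $s/\phi(s)$ at its maximum, where $s^{q-p}=\alpha m_p/(\beta m_q)$.

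\section{Problem statement}\label{sec:problem}
The leader obeys $\dot x_0=v_0$, $\dot v_0=u_0$, where $u_0$ is measurable and $|u_0|\le D$ for a known $D\ge0$. Follower $i$ keeps estimates $\hat x_i,\hat v_i$, with errors $\tilde x_i=\hat x_i-x_0$ and $\tilde v_i=\hat v_i-v_0$. From the data of its neighbors it computes $e_{1,i}=(M\tilde x)_i$ and $e_{2,i}=(M\tilde v)_i$. It then runs
\begin{equation}\label{eq:observer}
\begin{aligned}
\dot{\hat x}_i&=\hat v_i-f_i^x(|e_{1,i}|)\sign(e_{1,i}),\\
\dot{\hat v}_i&=-\bigl[f_i^v(|e_{2,i}|)+D\bigr]\sign(e_{2,i}),
\end{aligned}
\end{equation}
with $f_i^x,f_i^v\in\F$. Solutions are understood in the sense of Filippov \cite{Filippov}, so $\sign(0)=[-1,1]$. The autonomous observer of \cite{Trujillo}, with the sign convention of its vector form, is the case
\[
f_i^x=\kappa_{i,x}(\phi+\zeta_x),\qquad f_i^v=\kappa_{i,v}\phi+(\kappa_{i,v}\zeta_v-D),
\]
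where $\phi$ is \eqref{eq:power}, $\zeta_x\ge0$ and $\kappa_{i,v}\zeta_v\ge D$. We denote by $T_o$ the least \textit{UBST} of $(\tilde x,\tilde v)$.

Both error equations are instances of the \emph{stage}
\begin{equation}\label{eq:stage}
\dot\xi_i\in-\bigl[f_i(|e_i|)+D\bigr]\sign(e_i)+d_i(t),\qquad e=M\xi,\qquad f=(f_1,\dots,f_N)\in\F^N .
\end{equation}
For the velocity error, $d=-u_0\one$. For the position error, $D$ is replaced by $0$ and $d=\tilde v$. We denote by $T(f)$ the least \textit{UBST} of \eqref{eq:stage} over all measurable inputs with $|d_i|\le D$.

The objective is to find the best bounds on $T(f)$ and $T_o$ in terms of $M$ and the scalar settling times. Sharpness will be shown within a small family. Given $\phi\in\F$ and $\gamma_1,\dots,\gamma_N>0$, the \emph{rescaled copies} of $\phi$ with scales $c\in(0,\infty)^N$ are
\begin{equation}\label{eq:copies}
f_i(s)=\frac{c_i\,\gamma(\phi)}{\gamma_i}\,\phi\Bigl(\frac{s}{c_i}\Bigr).
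\end{equation}
They satisfy $\gamma(f_i)=\gamma_i$ for every $c$. For \eqref{eq:power}, they keep $p,q,k$ and only give each agent its own coefficients $\alpha_i,\beta_i$.

\section{Least \textit{UBST} using agent-dependent nonlinearities}\label{sec:main}

\subsection{Comparison of solutions}

\begin{lemma}\label{lem:comparison}
Let $\xi$ solve \eqref{eq:stage} on an interval starting at $t_0$. Let $z$ be a locally absolutely continuous vector function and $w$ a measurable one. The hypotheses below are required for all $i$ and almost all $t$ in the interval.
\begin{enumerate}
\item[(a)] Suppose that $|d_i|\le D+w_i$, $Mz\ge0$ and $w_i-\dot z_i\le f_i((Mz)_i)$. Then $|\xi(t_0)|\le z(t_0)$ implies $|\xi|\le z$.
\item[(b)] Suppose that $d_i\ge D+w_i$ and $w_i-\dot z_i\ge0$, and that $w_i-\dot z_i\ge f_i((Mz)_i)$ whenever $(Mz)_i>0$. Then $\xi(t_0)\ge z(t_0)$ implies $\xi\ge z$.
\item[(c)] Two solutions with the same input that are ordered at $t_0$ remain ordered.
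\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta$ be locally absolutely continuous with $\delta(t_0)\le0$, and suppose that, almost everywhere,
\begin{equation}\label{eq:principle}
(M\delta)_i>0\ \Longrightarrow\ \dot\delta_i\le0 .
\end{equation}
We claim that $\delta\le0$. Put $m=\max_i\delta_i/h_i$. Consider a time at which $m>0$ and both $m$ and $\delta$ are differentiable, and let $i$ attain the maximum. The vector $\delta-mh$ is nonpositive and its $i$-th entry is zero. Hence $(M\delta)_i\ge m(Mh)_i=m>0$. By \eqref{eq:principle}, $\dot m=\dot\delta_i/h_i\le0$ at almost every such time, which proves the claim.

For (a), take $\delta=\xi-z$. If $(M\delta)_i>0$, then $e_i>(Mz)_i\ge0$, and $\dot\xi_i\le w_i-f_i((Mz)_i)\le\dot z_i$. Thus $\xi\le z$. The same argument applies to $-\xi$, which solves \eqref{eq:stage} with input $-d$.

For (b), take $\delta=z-\xi$, and suppose that $e_i<(Mz)_i$. If $(Mz)_i>0$, then $\dot\xi_i\ge w_i-f_i((Mz)_i)\ge\dot z_i$. Otherwise $e_i<0$, and $\dot\xi_i\ge d_i\ge w_i\ge\dot z_i$.

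For (c), the difference of the solutions satisfies \eqref{eq:principle}, because $s\mapsto[f_i(|s|)+D]\sign(s)$ is monotone.
\end{proof}

We call $z$ an \emph{upper barrier} in case (a) and a \emph{lower barrier} in case (b). Unless stated otherwise, $w=0$.

For bounded inputs, solutions exist locally by \cite{Filippov} and are unique in forward time by (c). They are global, because $(R+Ct)h$ is an upper barrier with $w=|d|$ when $C$ is large. Also, if $R'h_i\le f_i^x(R)$ for all $i$, constant barriers show that the set $\{|\tilde x|\le Rh,\ |\tilde v|\le R'h\}$ is invariant. The observer error is therefore Lyapunov stable, and only settling times remain to be studied.

\begin{lemma}\label{lem:worst}
For $R>0$, let $\xi^R$ solve \eqref{eq:stage} with $d=D\one$ and $\xi^R(0)=Rh$. Put $e=M\xi^R$ and $y=-\dot\xi^R$. Then, almost everywhere,
\begin{equation}\label{eq:worst}
e_i\ge0,\qquad 0\le y_i\le f_i(e_i),\qquad y_i=f_i(e_i)\ \text{ if } e_i>0 .
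\end{equation}
The number $T(f)$ is the supremum of the settling times of the $\xi^R$, and it does not depend on $D$. If $\bar f\in\F^N$, $a>0$ and $f_i\ge a\bar f_i$ for all $i$, then $T(f)\le T(\bar f)/a$.
\end{lemma}

\begin{proof}
The constant $Rh$ is an upper barrier, so $\xi^R(s)\le\xi^R(0)$ for $s\ge0$. Lemma~\ref{lem:comparison}(c) then gives $\xi^R(t+s)\le\xi^R(t)$, that is, $y\ge0$. If $e_i$ were negative at some time, $\xi_i^R$ would increase near that time. Hence $e\ge0$, and the rest of \eqref{eq:worst} follows from \eqref{eq:stage}.

By \eqref{eq:worst}, $\xi^R$ is itself an upper barrier, and it dominates any given solution with $|d_i|\le D$ when $R$ is large. This proves the description of $T(f)$. Finally, let $\bar\xi^R$ be the corresponding solution for $\bar f$ and any $\bar D\ge0$. Then $\bar\xi^R(at)$ is an upper barrier for $f$ and $D$. This proves the last inequality and, with $\bar f=f$ and $a=1$, the independence of $D$.
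\end{proof}

In particular, the worst case of the velocity stage is produced by the constant leader input $u_0=-D$.

\subsection{A single observer stage}
For $\Gamma=\diag(\gamma_1,\dots,\gamma_N)$, define
\[
\Sigma(\Gamma)=\max_{C\text{ chain}}\ \sum_{i\in C}G_{ii}\gamma_i\ \le\ \tr(G\Gamma).
\]
Equality holds when the follower graph is strongly connected, since all the followers then form a chain.

\begin{theorem}\label{th:stage}
Fix a rooted digraph and $\gamma_1,\dots,\gamma_N>0$. For every $f\in\F^N$ with $\gamma(f_i)=\gamma_i$,
\begin{equation}\label{eq:main}
\varrho(G\Gamma)\le T(f)\le\Sigma(\Gamma).
\end{equation}
For every $\phi\in\F$, the two sides of \eqref{eq:main} are the infimum and the supremum of $T(f)$ over the rescaled copies \eqref{eq:copies}.
\end{theorem}

The proof has four steps. The first two establish the bounds and the last two show that they are sharp.

\begin{proof}
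\emph{Step 1: lower bound.} Let $A=\Gamma^{-1}M$. By Lemma~\ref{lem:FK} in the Appendix, there is a probability vector $\mu$ such that
\begin{equation}\label{eq:FK}
\sum_i\mu_i\frac{(Az)_i}{z_i}\le\frac1{\varrho(G\Gamma)}\qquad\text{for all }z>0 .
\end{equation}
Along the solution $\xi^R$ of Lemma~\ref{lem:worst}, and for $\varepsilon>0$, consider the absolutely continuous function
\[
V(t)=\sum_i\frac{\mu_i}{\gamma_i}\int_0^{e_i(t)}\frac{ds}{f_i(s)+\varepsilon}.
\]
We have $\dot e_i/\gamma_i=-(Ay)_i$. Where $e_i>0$, we have $f_i(e_i)=y_i$. Almost everywhere on the set where $e_i=0$, we have $\dot e_i=0$, so the $i$-th term of $\dot V$ is zero with either $f_i(e_i)$ or $y_i$ in its denominator. Using $A\one\ge0$, $y\geq0$ and \eqref{eq:FK}, we obtain
\[
\dot V=-\sum_i\mu_i\frac{(Ay)_i}{y_i+\varepsilon}
\ge-\sum_i\mu_i\frac{(A(y+\varepsilon\one))_i}{y_i+\varepsilon}
\ge-\frac1{\varrho(G\Gamma)} .
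\]
Since $V$ vanishes once $\xi^R$ has settled, $T(f)\ge\varrho(G\Gamma)V(0)$. Now $e(0)=R\one$, so $V(0)\to1$ as $\varepsilon\to0$ and $R\to\infty$.

\emph{Step 2: upper bound.} We first prove that $T(f)\le\tr(G\Gamma)$. Let $\tau_j(s)=\int_0^sd\sigma/f_j(\sigma)$. Let $\psi_j$ be the inverse of $f_j$, extended by zero on $[0,f_j(0)]$. The function
\[
\Theta(\eta)=\sum_jG_{jj}\,\tau_j(\psi_j(\eta))
\]
is a continuous increasing bijection from $[\min_jf_j(0),\infty)$ onto $[0,\tr(G\Gamma))$. Given $R>0$, put $t_1=\Theta(\max_jf_j(R))$. On $[0,t_1]$ define
\[
\eta(t)=\Theta^{-1}(t_1-t),\qquad s_j(t)=\psi_j(\eta(t)),\qquad \sigma_j(t)=\tau_j(s_j(t)),\qquad z(t)=Gs(t).
\]
Each $\sigma_j$ is nonincreasing and $\sum_jG_{jj}\sigma_j=t_1-t$. Hence each $\sigma_j$ is Lipschitz, and $\sum_jG_{jj}|\dot\sigma_j|=1$ almost everywhere.

The inverse $\tau_j^{-1}$ is $C^1$ on $[0,\gamma_j)$, with derivative $f_j\circ\tau_j^{-1}$. Thus $s_j$ is Lipschitz and
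\[
\dot s_j=f_j(s_j)\dot\sigma_j=\eta\,\dot\sigma_j\quad\text{almost everywhere}.
\]
The last equality holds because $f_j(s_j)=\eta$ where $s_j>0$, while $\dot\sigma_j=0$ almost everywhere on $\{s_j=0\}$. Since $G_{ij}\le G_{jj}$,
\[
-\dot z_i=\eta\sum_jG_{ij}|\dot\sigma_j|\le\eta\le f_i(s_i)=f_i((Mz)_i).
\]
Also $z(0)\ge Rh$ and $z(t_1)=0$. So $z$, extended by zero, is an upper barrier. As $R$ is arbitrary and $t_1<\tr(G\Gamma)$, the trace bound follows.

Now let $S$ be a component. Once the errors of all components upstream of $S$ have settled, $\xi_S$ solves a stage with matrix $M_S$. This is the grounded Laplacian of a rooted graph in which the edges entering $S$ come from the leader, and its inverse is $G_S$. Therefore $\xi_S$ settles within a further time $\sum_{i\in S}G_{ii}\gamma_i$. By induction over the acyclic order of the components, the settling time is at most the largest total of these sums along an ordered sequence of components. The members of such a sequence form a chain, so $T(f)\le\Sigma(\Gamma)$.

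\emph{Step 3: the infimum.} From now on $f$ is given by \eqref{eq:copies} and $\gamma=\gamma(\phi)$. Suppose that $\Gamma Gc\le T'c$. Let $\dot r=-\gamma\phi(r)/T'$ and $z=rGc$. Then $Mz=rc$ and
\[
-\dot z_i\le\frac{\gamma\phi(r)}{T'}(Gc)_i\le\frac{c_i\gamma}{\gamma_i}\phi(r)=f_i(rc_i).
\]
Thus $z$ is an upper barrier that vanishes before time $T'$, however large $r(0)$ is. Consequently,
\begin{equation}\label{eq:CW}
T(f)\le\max_i\frac{(\Gamma Gc)_i}{c_i}.
\end{equation}
For any $T'>\varrho(G\Gamma)=\varrho(\Gamma G)$, the Neumann series shows that
\begin{equation}\label{eq:resolvent}
c=(T'I-\Gamma G)^{-1}\one\quad\text{satisfies}\quad c>0,\quad \Gamma Gc<T'c .
\end{equation}
Hence the infimum is $\varrho(G\Gamma)$.

\emph{Step 4: the supremum.} Fix a chain $i_1\preceq\dots\preceq i_m$ and numbers $0<\varepsilon<R$. Put $\nu=\gamma^{-1}\int_\varepsilon^Rds/\phi(s)$. By Lemma~\ref{lem:green}, the support of $g_{i_{\ell+1}}$ is contained in that of $g_{i_\ell}$. Starting from any $c_{i_1}>0$, we can therefore choose the next scales so small that
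\begin{equation}\label{eq:handover}
R\,c_{i_{\ell+1}}g_{i_{\ell+1}}\le\varepsilon\,c_{i_\ell}g_{i_\ell},\qquad 1\le\ell<m .
\end{equation}
The scales outside the chain are arbitrary.

For a follower $i$, let $r$ decrease from $R$ to $\varepsilon$ according to $\dot r=-\gamma\phi(r)/(G_{ii}\gamma_i)$. This takes time $\nu G_{ii}\gamma_i$. The vector $z=rc_ig_i$ is nonincreasing. The only nonzero entry of $Mz$ is $(Mz)_i=rc_i$, and $-\dot z_i=f_i(rc_i)$. Hence $z$ is a lower barrier for every input $d\ge D\one$.

By \eqref{eq:handover}, these barriers can be applied one after another for $i=i_1,\dots,i_m$. We conclude that, if $d\ge D\one$ and $\xi(0)\ge Rc_{i_1}g_{i_1}$, then
\begin{equation}\label{eq:relay}
\xi(t)\ge\varepsilon\,c_{i_m}g_{i_m}\qquad\text{for }0\le t\le\nu\sum_{\ell=1}^mG_{i_\ell i_\ell}\gamma_{i_\ell}.
\end{equation}
Taking $d=D\one$ and a heaviest chain gives $T(f)\ge\nu\Sigma(\Gamma)$. Finally, $\nu\to1$ as $\varepsilon\to0$ and $R\to\infty$.
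\end{proof}

\begin{remark}
In Step 3 the disagreements of the barrier decay together, whereas in Step 4 they decay one at a time. For a strongly connected follower graph, the lower bound is attained when $c$ is the Perron vector of $\Gamma G$. For \eqref{eq:power}, a small change of $c$ multiplies each $f_i$ by a factor uniformly close to one. Thus $T(f)$ is continuous in $c$ by Lemma~\ref{lem:worst}, and it takes every value strictly between the two bounds.
\end{remark}

\subsection{The position-velocity observer}
Let $\gamma_i^x=\gamma(f_i^x)$ and $\gamma_i^v=\gamma(f_i^v)$, and let $\Gamma_x,\Gamma_v$ be the corresponding diagonal matrices. Call a pair of chains $(C,C')$ \emph{linked} if the last element $i$ of $C$ and the first element $j$ of $C'$ satisfy $i\preceq j$. The two chains may share followers. Define
\[
\underline T=\max\{\varrho(G\Gamma_v),\varrho(G\Gamma_x)\},\qquad
\overline T=\max_{(C,C')\text{ linked}}\Bigl(\sum_{i\in C}G_{ii}\gamma_i^v+\sum_{j\in C'}G_{jj}\gamma_j^x\Bigr).
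\]
For a strongly connected follower graph, $\overline T=\tr(G\Gamma_v)+\tr(G\Gamma_x)$.

\begin{theorem}\label{th:observer}
On every rooted digraph, the observer \eqref{eq:observer} satisfies $\underline T\le T_o\le\overline T$. Fix the graph, $\Gamma_x$, $\Gamma_v$ and any $\phi\in\F$. Then $\underline T$ and $\overline T$ are the infimum and the supremum of $T_o$ over the observers whose two stages use rescaled copies of $\phi$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:worst} gives $T_o\ge T(f^v)$. If $\tilde v(0)=0$, then $\tilde v$ stays at zero, so also $T_o\ge T(f^x)$. Theorem~\ref{th:stage} now gives $T_o\ge\underline T$.

By Step 2 above, the velocity errors of a component $S$ settle by the largest weight of a chain ending in $S$, computed with $\Gamma_v$. Once they and the upstream position errors have settled, $\tilde x_S$ settles within a further time $\sum_{j\in S}G_{jj}\gamma_j^x$. Induction over the components gives $T_o\le\overline T$.

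For the infimum, write $\gamma=\gamma(\phi)$ and $\theta=\theta(\phi)$, and let $T'>\underline T$. By \eqref{eq:resolvent}, there are $c^v,\bar c>0$ with $\Gamma_vGc^v<T'c^v$ and $\Gamma_xG\bar c<T'\bar c$. Use the scales $c^v$ for the velocity and $\Lambda\bar c$ for the position. Since the second inequality is strict, we can choose $\Lambda$ so large that
\[
\theta\,(Gc^v)_i+\frac{\Lambda\gamma}{T'}(G\bar c)_i\le\frac{\Lambda\bar c_i\gamma}{\gamma_i^x}\qquad\text{for all }i .
\]
Let $\dot r=-\gamma\phi(r)/T'$, $w=rGc^v$ and $z=r\Lambda G\bar c$, with $r(0)$ so large that $w(0)\ge|\tilde v(0)|$ and $z(0)\ge|\tilde x(0)|$. Step 3 gives $|\tilde v|\le w$. Since $r\le\theta\phi(r)$, the choice of $\Lambda$ gives $w_i-\dot z_i\le f_i^x((Mz)_i)$. Hence $|\tilde x|\le z$ by Lemma~\ref{lem:comparison}(a), and $T_o\le T'$.

For the supremum, let $(C,C')$ attain $\overline T$. Let $i$ be the last element of $C$ and $j$ the first element of $C'$. Take $u_0=-D$, and choose $c^v$ and $\tilde v(0)$ as in Step 4 for the chain $C$. Since zero is a lower barrier, $\tilde v\ge0$ at all times. By \eqref{eq:relay},
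\[
\tilde v_j(t)\ge\varepsilon c_i^vG_{ji}>0\qquad\text{for }0\le t\le t_1:=\nu\sum_{l\in C}G_{ll}\gamma_l^v .
\]
Choose $c_j^x$ so small that $f_j^x(Rc_j^x)=c_j^x\gamma\phi(R)/\gamma_j^x\le\varepsilon c_i^vG_{ji}$. Choose the remaining position scales as in Step 4 for the chain $C'$.

On $[0,t_1]$, the constant vector $z=Rc_j^xg_j$ is a lower barrier for the position stage with $w=\tilde v$. Thus $\tilde x(0)=z$ implies $\tilde x(t_1)\ge z$. Since $\tilde v\ge0$, we can apply \eqref{eq:relay} to the position stage from time $t_1$. This gives $T_o\ge\nu\overline T$, and $\nu$ can be taken arbitrarily close to one.
\end{proof}

\begin{remark}
A local tracking controller with \textit{UBST} $\hat T$, switched on at time $\overline T$, achieves leader-follower consensus by time $\overline T+\hat T$. The sharpness statements of this paper concern the observer only.
\end{remark}

\section{Improved estimates of the \textit{UBST} using a common nonlinearity}\label{sec:common}
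Step 4 of Theorem~\ref{th:stage} uses widely separated scales. In this section the agents share one function $\phi\in\F$, as in \cite{Trujillo}. We write $\gamma=\gamma(\phi)$ and $\theta=\theta(\phi)$.

\subsection{Equal gains}
Let $T(\phi)$ denote $T(f)$ for $f_1=\dots=f_N=\phi$. By Lemma~\ref{lem:worst}, $T(\kappa\phi)=T(\phi)/\kappa$, and $T(f)\le T(\phi)/\kappa$ whenever $f_i\ge\kappa\phi$ for all $i$. The upper bounds below therefore apply to each stage of the observer in \cite{Trujillo}.

\begin{theorem}\label{th:common}
Let $\phi\in\F$.
\begin{enumerate}
\item[(a)] On every rooted digraph, $\max\{\gamma/\lambda,\theta H\}\le T(\phi)\le\gamma H$. For each fixed graph, the infimum and the supremum of $T(\phi)/\gamma(\phi)$ over the family \eqref{eq:power} are $1/\lambda$ and $H$.
\item[(b)] On every rooted undirected graph,
\[
\frac{\gamma}{\lambda}\le T(\phi)\le\frac{\bigl(1+\sqrt{1+\ln N}\bigr)^2}{4}\,\frac{\gamma}{\lambda}.
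\]
\item[(c)] Let $K_N$ be the supremum of $\lambda T(\phi)$ over all rooted weighted undirected graphs with $N$ followers. For fixed $\phi$, one has $K_N/\ln N\to\theta/4$ as $N\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The bound $\gamma/\lambda$ follows from \eqref{eq:main}, and the bound $\gamma H$ is \eqref{eq:CW} with $c=\one$. For $s>0$, let $z(t)=sh-t\phi(s)\one$. Then $Mz\le s\one$ and $-\dot z_i=\phi(s)$, so $z$ is a lower barrier for $\xi^s$. It has a positive entry for $t<Hs/\phi(s)$. Hence $T(\phi)\ge\theta H$.

Take $\phi(s)=s^p+s^q$ with $p\to0$ and $q\to\infty$. Then $\gamma\le\frac1{1-p}+\frac1{q-1}\to1$, while $s/\phi(s)\to s$ for every $s\in(0,1)$. Thus $\theta/\gamma\to1$, and the supremum is $H$.

Next take $\phi(s)=s^{1-\varepsilon}+s^{1+\varepsilon}$. Fix $c>0$ and put $Q=\max_i\max\{c_i,1/c_i\}$. Then $c_i\phi(s/c_i)\le Q^\varepsilon\phi(s)$. Lemma~\ref{lem:worst} and \eqref{eq:CW} give $T(\phi)/\gamma\le Q^\varepsilon\max_i(Gc)_i/c_i$. Letting $\varepsilon\to0$, and then using \eqref{eq:resolvent} with $\Gamma=I$, shows that the infimum is $1/\lambda$.

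(b) Combine (a) with Lemma~\ref{lem:heat} in the Appendix.

(c) We begin with the upper estimate. Let $P(t)=\max_i(e^{-tM}\one)_i$. Fix $0<\varepsilon<R$, and let $t_*$ satisfy $P(t_*)\le\varepsilon/R$. We apply three upper barriers in succession.

The first is $rh$ with $\dot r=-\phi(r)/H$. It gives $|\xi|\le Rh$ after time $H\int_R^\infty ds/\phi$. The second is $z(t)=Re^{-tM/\theta}h$. It is an upper barrier because $Mz=Re^{-tM/\theta}\one\ge0$ and $-\dot z_i=(Mz)_i/\theta\le\phi((Mz)_i)$. Since $z(t)=RGe^{-tM/\theta}\one\le RP(t/\theta)h$, it gives $|\xi|\le\varepsilon h$ after a further time $\theta t_*$. The third is again $rh$, started at $r=\varepsilon$. Therefore
\[
T(\phi)\le\theta t_*+HJ,\qquad J=\int_0^\varepsilon\frac{ds}{\phi(s)}+\int_R^\infty\frac{ds}{\phi(s)}.
\]
By Lemma~\ref{lem:heat}, $\lambda H\le(\frac14+o(1))\ln N$, and for any $m\ge2$ we can take
\[
\lambda t_*=\frac{m}{4(m-1)}\bigl(\ln N+m\ln(R/\varepsilon)\bigr).
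\]
Hence $\limsup_{N}K_N/\ln N\le\frac{\theta m}{4(m-1)}+\frac J4$. This tends to $\theta/4$ as $m,R\to\infty$ and $\varepsilon\to0$.

For the lower estimate, by (a) it is enough to find graphs with $\lambda H$ close to $\frac14\ln N$. Fix $\omega>1$ and an integer $n\ge2$. Let layer $0$ consist of the leader, with $n_0=1$. For $1\le\ell\le L$, let layer $\ell$ have $n_\ell=\lfloor W_\ell\rfloor$ followers, where $W_\ell=n\omega^{2(L-\ell)}$. Join every vertex of layer $\ell-1$ to every vertex of layer $\ell$ with weight $W_\ell/(n_{\ell-1}n_\ell)$. If $z$ takes the value $z_\ell$ on layer $\ell$, then
\[
n_\ell(Mz)_\ell=W_\ell(z_\ell-z_{\ell-1})-W_{\ell+1}(z_{\ell+1}-z_\ell),
\]
where $z_0=0$ and the last term is absent for $\ell=L$. Solving $Mh=\one$ gives $h_\ell-h_{\ell-1}=W_\ell^{-1}\sum_{j\ge\ell}n_j$. Since $n_j\ge(1-1/n)W_j$, it follows that, as $L\to\infty$,
\[
H\ge\Bigl(1-\frac1n\Bigr)\frac{L}{1-\omega^{-2}}-O(1).
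\]
The choice $z_\ell=\omega^\ell$ for $\ell\ge1$ gives $Mz\ge(1-\omega^{-1})^2z$. Applying $G\geq0$ shows that $\lambda\ge(1-\omega^{-1})^2$.

Given $N$, take the largest $L$ with $\sum_{\ell\geq1} n_\ell\le N$, so that $L=\ln N/(2\ln\omega)+O(1)$. Attach the unused followers to the leader alone, with weight one. This preserves both estimates, and
\[
\liminf_{N\to\infty}\frac{K_N}{\ln N}\ge\theta\Bigl(1-\frac1n\Bigr)\frac{\omega-1}{2(\omega+1)\ln\omega}.
\]
The right-hand side tends to $\theta/4$ as $n\to\infty$ and $\omega\to1$.
\end{proof}

\subsection{Least gains for a given deadline}

\begin{theorem}\label{th:gains}
Let $\phi\in\F$ and $T_c>0$. Consider \eqref{eq:observer} with $f_i^v=\kappa_{i,v}\phi$ and $f_i^x=\kappa_{i,x}\phi$, where all gains are positive.
\begin{enumerate}
\item[(a)] On every rooted digraph, the following gains give $T_o=T_c$:
\begin{equation}\label{eq:gains}
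\kappa_{i,v}=\frac{\gamma}{T_c}\,h_i,\qquad\kappa_{i,x}\ge\Bigl(\frac{\gamma}{T_c}+\theta\Bigr)h_i .
\end{equation}
\item[(b)] On a rooted undirected graph, if $T_o\le T_c$, then both $\sum_i\kappa_{i,v}$ and $\sum_i\kappa_{i,x}$ are at least $\gamma\,\one^TM^{-1}\one/T_c$. The velocity gains in \eqref{eq:gains} are the only ones that meet the deadline with this sum.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Here $\gamma_i^v=T_c/h_i$, so $\Gamma_vG\one=T_c\one$. Thus $\varrho(G\Gamma_v)=T_c$, and $T_o\ge T_c$ by Theorem~\ref{th:observer}. Conversely, let $\dot r=-\gamma\phi(r)/T_c$ with $r(0)$ large, and let $z=rh$. Then $-\dot z_i\le\kappa_{i,v}\phi(r)$, so $|\tilde v|\le z$. Also
\[
z_i-\dot z_i\le(\theta+\gamma/T_c)h_i\phi(r)\le\kappa_{i,x}\phi(r).
\]
Lemma~\ref{lem:comparison}(a) with $w=z$ gives $|\tilde x|\le z$. Hence $T_o\le T_c$.

(b) Let $\kappa_i$ be the gains of either stage and $\Gamma=\diag(\gamma/\kappa_i)$. The symmetric matrix $\Gamma^{1/2}G\Gamma^{1/2}$ is similar to $G\Gamma$. Its Rayleigh quotient at $\Gamma^{-1/2}\one$, together with Theorem~\ref{th:observer}, gives
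\[
T_c\ge\varrho(G\Gamma)\ge\frac{\one^TG\one}{\one^T\Gamma^{-1}\one}=\frac{\gamma\,\one^TG\one}{\sum_i\kappa_i}.
\]
If equality holds throughout, $\Gamma^{-1/2}\one$ is an eigenvector with eigenvalue $T_c$. This means that $\Gamma h=T_c\one$, that is, $\kappa_i=\gamma h_i/T_c$.
\end{proof}

\begin{remark}
With \eqref{eq:gains}, the deadline is not divided between the two stages. Moreover, time-varying gains cannot lower the peak values that are needed. Suppose that the velocity stage uses measurable gains $0<\kappa_i(t)\le\bar\kappa_i$ and keeps the sign term $D$. The proof of Lemma~\ref{lem:comparison}(b) is unchanged for such gains. By \eqref{eq:worst}, the solution $\xi^R$ for the constant gains $\bar\kappa_i$ is a lower barrier. Hence the least \textit{UBST} is at least $\gamma\,\varrho(G\diag(1/\bar\kappa_i))$, and the bound in (b) applies to $\sum_i\bar\kappa_i$.
\end{remark}

\section{Examples}\label{sec:examples}
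We compare the bounds for one stage with $\gamma_i=\gamma$ for all $i$. All values come from closed formulas.

First consider the undirected path with unit weights and the leader at one end. Here $G_{ij}=\min\{i,j\}$ and $\lambda=4\sin^2\frac{\pi}{4N+2}$, so
\[
H=\tr G=\frac{N(N+1)}2<\frac{\pi^2}{8\lambda}.
\]
On this graph, $\gamma$ determines the least \textit{UBST} within a factor $\pi^2/8<1.24$, whatever nonlinearities the agents use.

Next let $b_i=1$ and $a_{ij}=a>0$ for all $i\ne j$. Then $1/\lambda=H=1$ and $\tr G=1+\frac{N-1}{1+Na}$. Identical agents have least \textit{UBST} exactly $\gamma$. If $a$ is small and the scales are widely separated, the least \textit{UBST} is close to $N\gamma$. This happens although each follower measures the leader and would settle by time $\gamma$ with the other links removed.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
 & Infimum & Supremum, & Supremum, & Estimate \eqref{eq:old}\\
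 & & identical $f_i$ & arbitrary $f_i$ & \\
Graph & $1/\lambda$ & $H$ & $\tr G$ & $N/\lambda$\\
\hline
Path & $4094$ & $5050$ & $5050$ & $4.094\times10^5$\\
Complete, $a=1$ & $1$ & $1$ & $1.98$ & $100$\\
Complete, $a=10^{-4}$ & $1$ & $1$ & $99.02$ & $100$\\
\hline
\end{tabular}
\caption{Range of $T(f)/\gamma$ for $N=100$, compared with \eqref{eq:old} for $\kappa=1$.}
\label{tab:range}
\end{table}

Table~\ref{tab:range} lists the values for $N=100$. Since $\tr G\le N\varrho(G)$, Theorem~\ref{th:stage} shows that $N\gamma/\lambda$ remains a valid \textit{UBST} for digraphs and agent-dependent nonlinearities. The second example shows that the factor $N$ is optimal in that larger class. For identical agents on undirected graphs, Theorem~\ref{th:common} shows that the optimal factor is logarithmic.

\section{Conclusions}\label{sec:conclusions}
We determined the best bounds on the worst-case settling time of a distributed fixed-time observer in terms of its graph and the scalar settling times of its agents. For strongly connected followers, these bounds are a spectral radius and a trace. The relative scales of the nonlinearities, which the scalar settling times do not record, can move the network from one extreme to the other. For a common nonlinearity on undirected graphs, the analysis gave the optimal growth of the estimate with $N$ and the least total velocity gain for a deadline. The proofs rely on a fixed graph and on the monotonicity of the observer. Switching topologies, and tracking controllers that run while the observer is still converging, are not covered.

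\section*{Appendix}
The first lemma is a form of the inequality in \cite{FK,DV}. The second uses the Stroock--Varopoulos inequality \cite{Varopoulos}. Proofs are included for completeness.

\begin{lemma}\label{lem:FK}
Let $\Gamma$ be a positive diagonal matrix and $A=\Gamma^{-1}M$. There is a probability vector $\mu$ for which \eqref{eq:FK} holds.
\end{lemma}

\begin{proof}
Write $\varrho=\varrho(G\Gamma)$. After ordering the components, $G\Gamma$ is block triangular, with positive diagonal blocks $G_S\Gamma_S=(A_S)^{-1}$. Choose a block with spectral radius $\varrho$. By Perron's theorem there are positive vectors $u,w$ on $S$ with $u^TA_S=u^T/\varrho$, $A_Sw=w/\varrho$ and $u^Tw=1$. Put $\mu_i=u_iw_i$ on $S$ and $\mu_i=0$ elsewhere.

Given $z>0$, write $z_i=w_i\exp(s_i)$ for $i\in S$. Since $A_{ij}\le0$ for $i\ne j$ and $\exp(s)\ge1+s$,
\[
\sum_i\mu_i\frac{(Az)_i}{z_i}\le\sum_{i,j\in S}u_iA_{ij}w_j\exp(s_j-s_i)\le\sum_{i,j\in S}u_iA_{ij}w_j(1+s_j-s_i)=\frac1\varrho .
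\]
In the last step, the terms in $s_j$ and in $s_i$ both sum to $\varrho^{-1}\sum_{i\in S}\mu_is_i$ and cancel.
\end{proof}

\begin{lemma}\label{lem:heat}
On a rooted undirected graph, for all real $m\ge2$ and $t\ge0$,
\[
P(t):=\max_i(e^{-tM}\one)_i\le N^{1/m}\exp\Bigl(-\frac{4(m-1)}{m^2}\lambda t\Bigr).
\]
Moreover, $\lambda H\le\frac14\bigl(1+\sqrt{1+\ln N}\bigr)^2$.
\end{lemma}

\begin{proof}
Put $\chi=4(m-1)/m^2\le1$. For $x,y>0$, the Cauchy--Schwarz inequality applied to $\int_y^xs^{m/2-1}ds$ gives
\[
(x-y)(x^{m-1}-y^{m-1})\ge\chi\,(x^{m/2}-y^{m/2})^2 .
\]
Let $w=e^{-tM}\one$, and take powers entrywise. Then
\begin{align*}
(w^{m-1})^TMw&=\sum_{i<j}a_{ij}(w_i-w_j)(w_i^{m-1}-w_j^{m-1})+\sum_ib_iw_i^m\\
&\ge\chi\,(w^{m/2})^TMw^{m/2}\ge\chi\lambda\sum_iw_i^m .
\end{align*}
Since $\dot w=-Mw$, we obtain $\sum_iw_i^m\le N\exp(-m\chi\lambda t)$, which proves the first bound. As $P\le1$,
\[
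H\le\int_0^\infty P(t)\,dt\le\frac{1+m^{-1}\ln N}{\chi\lambda}=\frac{m(m+\ln N)}{4(m-1)\lambda}.
\]
For $m=1+\sqrt{1+\ln N}$, the right-hand side equals $m^2/(4\lambda)$.
\end{proof}

\end{document}
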